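\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Planning Time versus Execution Time for Group-Controlled Microrobot Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Planning Time versus Execution Time under Group-Control}
\institute{}
\maketitle

\begin{abstract}
This paper asks how much computation is needed to move $n$ microrobots, driven by one global signal through $m$ groups, in nearly the least possible time. We work in the free plane and measure a planner by its ratio to the optimal execution time, allowing an additive turning cost that is polynomial in $n$ and $m$. For arbitrary group allocations, ratio $6\sqrt n$ is achievable in polynomial time, and ratio $n^\beta$ is NP-hard for every fixed $0<\beta<1/2$. With at most $n^\mu$ groups, ratio $n^\beta$ is achievable in time $\exp(n^{\min\{\mu,1-2\beta\}+o(1)})$. This exponent is optimal unless 3SAT on $N$ clauses can be solved in time $\exp(O(N^{1-\epsilon}))$ for some $\epsilon>0$. The binary allocation of Li et al.\ is much easier: every fixed ratio greater than $1$ is achieved by one linear program of size $n^{(1/2+o(1))\log_2\log_2 n}$. We prove, with no complexity assumption, that this size is optimal among linear programs in which the goal enters linearly through the right-hand side.
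\end{abstract}

\section{Introduction}

Microrobots usually draw both power and commands from a field that covers the whole workspace. A swarm with thousands of degrees of freedom may therefore have a single input. One way to steer its members to separate goals is to make them physically different, for example in their voltage thresholds~\cite{donald13} or in their speeds and turning rates~\cite{becker14}.

\emph{Group-control}~\cite{li22,li24} instead uses a small amount of on-board logic. Each robot belongs to its own subset of a few groups, and the signal selects one group at a time. Members of that group advance while all other robots turn. Li, Mehri Shervedani, \v Zefran and Paprotny~\cite{li24} showed that $\log_2(n+2)+1$ groups suffice to position $n$ robots independently. They also identified the main difficulty that remains. A plan that moves few robots at a time is easy to find and slow to execute, while a plan that moves many at once can be fast but appears hard to find. They studied this trade-off through running-time estimates for Rapidly-exploring Random Trees, which are exponential in $n$, and through simulations with six robots.

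Neither those planners nor the nonlinear optimization in~\cite{li22} comes with a guarantee relative to the fastest motion. Results for other globally driven systems concern different dynamics. Bretl~\cite{bretl12} studied minimum-time control of robots that move in a common direction at different speeds. Becker et al.~\cite{particle} proved hardness results for particles on a grid, where the difficulty is created by obstacles. To our knowledge, it was not known whether efficient group-control is computationally hard at all, or whether near-optimal plans can be found in less than exponential time.

This paper determines the trade-off for the obstacle-free problem, up to an additive turning cost that does not depend on the distances traveled. Theorem~\ref{thm:general} treats arbitrary allocations. If $\mathrm P\ne\mathrm{NP}$, the best ratio available in polynomial time has exponent exactly $1/2$ in $n$. Below that threshold, with at most $n^\mu$ groups, ratio $n^\beta$ costs planning time $\exp(n^{\min\{\mu,1-2\beta\}+o(1)})$, and no smaller exponent is possible if 3SAT needs nearly exponential time. The hard instances ask only for a rigid translation of the swarm. Theorem~\ref{thm:binary} treats the binary allocation of~\cite{li24}. There, every fixed ratio above $1$ is achievable in time $n^{O(\log\log n)}$, and every ratio $n^\beta$ in polynomial time. The planner is a linear program, and we prove a matching lower bound on the size of linear formulations.

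\section{Background}

\subsection{Group-Control}

A MicroStressBot~\cite{donald06} either moves straight ahead or turns counterclockwise about a pivot. An on-board finite-state machine decodes the global signal and chooses between the two motions. As in~\cite{li24}, there are $m=d+1$ groups $G_1,\dots,G_m$, and $G_m$ is empty, so that selecting it turns every robot.

The \emph{address} of robot $j$ is the vector $a_j\in\{0,1\}^d$ with $a_{ji}=1$ exactly when $j\in G_i$. We put $a_{jm}=0$. An \emph{allocation} is a list of $n$ distinct nonzero addresses. The \emph{binary allocation} uses every address other than the all-zero and all-one vectors, so that $n=2^d-2$.

\subsection{Tools from Complexity Theory}

We use two published results in the hardness proof. A \emph{projection game} consists of a bipartite multigraph, label sets $\Sigma$ and $\Sigma'$ for its two sides, and a (possibly partial) map $\psi_e:\Sigma\to\Sigma'$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\psi_e$ sends the label of $u$ to the label of $v$.

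\begin{proposition}[Moshkovitz and Raz~\cite{mr}]\label{prop:mr}
For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm maps a 3SAT formula with $N$ clauses to a projection game of size $N^{1+o(1)}$ whose label sets have size bounded in terms of $\epsilon$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most an $\epsilon$ fraction of the edges.
\end{proposition}

\begin{proposition}[Margulis, Gabber and Galil; see {\cite[Sect.~8]{hlw}}]\label{prop:gg}
For every $q$ there are eight explicit permutations of $\mathbb Z_q^2$ whose averaging operator has $L^2$ norm at most $5\sqrt2/8<1$ on functions of mean zero.
\end{proposition}

One part of Theorem~\ref{thm:general} uses the following assumption.

\medskip\noindent
\textbf{Hypothesis H.} \emph{There is no $\epsilon>0$ for which 3SAT with $N$ clauses has a deterministic algorithm running in time $\exp(O(N^{1-\epsilon}))$.}
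\medskip

\noindent
We do not assume the stronger Exponential Time Hypothesis. See~\cite{sh} for the use of such weaker hypotheses in its place.

\section{Modeling}

\subsection{Dynamics}

All robots have the same turning radius. We take this radius as the unit of length and normalize the input speed to $1$. Let $p_j\in\C$ be the pivot of robot $j$ and $\theta_j$ its heading. While $G_i$ is selected, the model of~\cite{li24} reads
\begin{equation}\label{eq:dyn}
\dot p_j=a_{ji}\,\ee^{\ii\theta_j},\qquad \dot\theta_j=1-a_{ji}.
\end{equation}
We record the displacement of each robot in its own initial frame, as
\[
z_j=\ee^{-\ii\theta_j(0)}\bigl(p_j-p_j(0)\bigr).
\]

\subsection{Plans and Planners}

A \emph{plan} is a finite sequence of groups, each with a duration. Let $T(z)$ be the infimum of the total durations of the plans that produce the displacement $z\in\C^n$. Final headings are free. Collisions are disregarded except in Remarks~\ref{rem:obstacles} and~\ref{rem:rigid}. An instance consists of an allocation and a goal $z$ with rational real and imaginary parts.

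\begin{definition}\label{def:ratio}
A planner has \emph{ratio} $\rho$ if it returns a plan for $z$ and a rational upper bound $\widehat T$ on its duration such that
\[
T(z)\le\widehat T\le\rho\,T(z)+\Delta(n,m),
\]
where $\Delta$ is a fixed polynomial.
\end{definition}

All our planners have $\Delta=26nm$. Our hardness results allow any polynomial $\Delta$, and they apply to algorithms that return only the number $\widehat T$. Running times omit factors polynomial in the input length.

\begin{definition}\label{def:lp}
A \emph{linear formulation of ratio $\rho$} for an allocation is a minimization linear program with the following properties. Its matrix and objective are fixed, and its right-hand side is a real-linear function of $z$. Its optimal value satisfies
\[
T(z)-C\le\val(z)\le\rho\,T(z)+C\qquad\text{for all }z\in\C^n,
\]
with $C$ independent of $z$. Its \emph{size} is the number of inequalities, including sign constraints. The numbers of variables and equations are unrestricted.
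\end{definition}

\section{Execution-Time Analysis}

We first show that $T$ is a norm up to a bounded error. This is a quantitative form of the passage from a switched system to its convex embedding~\cite{bengea,li24}.

Let $\T$ be the unit circle in $\C$, and write $w^a=\prod_l w_l^{a_l}$. For $i\le d$, $w_0\in\T$ and $w\in\T^d$, define the \emph{primitive}
\[
v(i,w_0,w)=\bigl(a_{ji}\,w_0\,w^{a_j}\bigr)_{j=1}^n\in\C^n .
\]
Let $K$ be the convex hull of all primitives. It is compact and invariant under multiplication by $\T$. For $c\in\C^n$ put $\langle c,z\rangle=\sum_j c_jz_j$ and
\[
P_c(w)=\sum_j c_jw^{a_j},\qquad P_{c,i}(w)=\sum_{j\in G_i}c_jw^{a_j}.
\]
We write $\|P\|_\infty$ for the maximum modulus of a polynomial on the torus. Then
\begin{equation}\label{eq:dual}
\|c\|_*:=\max_{v\in K}\re\langle c,v\rangle=\max_{i\le d}\|P_{c,i}\|_\infty\le\|P_c\|_\infty .
\end{equation}
The inequality holds because $2P_{c,i}$ is the difference of two values of $P_c$, taken at points that differ in the sign of $w_i$. Since the addresses are distinct and nonzero, $\|c\|_*>0$ for $c\ne0$. Thus $K$ is the unit ball of a norm $\|\cdot\|$ on $\C^n$, and $|\langle c,z\rangle|\le\|c\|_*\|z\|$.

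\begin{proposition}\label{prop:norm}
If $z=\sum_{h=1}^{J}t_hv_h$ with primitives $v_h$ and $t_h\ge0$, then an explicit plan produces $z$ in time at most $\sum_h t_h+4\pi mJ$. Moreover,
\[
\|z\|\le T(z)\le\|z\|+8\pi nm\qquad\text{for all }z\in\C^n.
\]
\end{proposition}

\begin{proof}
Let $\tau_l(t)$ be the time spent on $G_l$ up to time $t$. By~\eqref{eq:dyn},
\[
\theta_j(t)-\theta_j(0)=t-\sum_{l\le d}a_{jl}\tau_l(t).
\]
Put $w_0=\ee^{\ii t}$ and $w_l=\ee^{-\ii\tau_l(t)}$. While $G_i$ with $i\le d$ is selected, $\dot z=v(i,w_0,w)$, and this vector stays constant because the members of $G_i$ do not turn. While $G_m$ is selected, $\dot z=0$. Hence $\dot z\in K$ at all times, which gives $\|z\|\le T(z)$.

To change the phases we use the turning maneuver of~\cite{li24}. Select $G_l$ for time $s$, then $G_m$ for time $\pi$, and repeat both selections once. Members of $G_l$ travel out and back, and no other pivot moves. The phase $w_l$ is multiplied by $\ee^{-2\ii s}$, and the other phases among $w_1,\dots,w_d$ are unchanged. A suitable $s\in[0,\pi)$ therefore gives $w_l$ any desired value in time at most $4\pi$. After doing this for each $l$, we set $w_0$ by selecting $G_m$ for time at most $2\pi$. So any primitive can be prepared in time $4\pi m$ with no net displacement. Preparing and driving the $v_h$ in turn proves the first claim.

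Finally, for $z\ne0$ the point $z/\|z\|$ lies on the boundary of $K\subset\mathbb R^{2n}$. Carath\'eodory's theorem, applied in a supporting hyperplane, expresses it as a convex combination of at most $2n$ primitives. \qed
\end{proof}

\begin{example}
In the binary allocation of six robots, $G_1$ contains the addresses $100$, $101$ and $110$. Their velocities under $G_1$ are $w_0w_1$, $w_0w_1w_3$ and $w_0w_1w_2$, which are three arbitrary unit vectors. Moving these robots a distance $D$ in any three directions therefore takes time $D+O(1)$. Moving them one after another takes at least $3D$.
\end{example}

A finite set of primitives yields a planner as soon as it nearly attains the maximum in~\eqref{eq:dual}.

\begin{proposition}\label{prop:library}
Let $V$ be a finite set of primitives with rational phases such that
\begin{equation}\label{eq:norming}
\max_{v\in V}\re\langle c,v\rangle\ge\|c\|_*/\rho\qquad\text{for all }c\in\C^n.
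\end{equation}
Then the program
\begin{equation}\label{eq:lp}
\text{minimize }\sum_{v\in V}t_v\quad\text{subject to}\quad\sum_{v\in V}t_vv=z,\quad t_v\ge0
\end{equation}
is a linear formulation of ratio $\rho$ and size $|V|$. It gives a planner of ratio $\rho$ whose running time is polynomial in the encoding length of $V$ and $z$.
\end{proposition}

\begin{proof}
By separation, \eqref{eq:norming} implies $K\subseteq\rho\conv V$. Hence $\|z\|\le\val(z)\le\rho\|z\|$. A basic optimal solution can be computed in polynomial time and has at most $2n$ nonzero entries. Proposition~\ref{prop:norm} turns it into a plan, with the turning durations given in closed form. We may take $\widehat T=\val(z)+26nm$. \qed
\end{proof}

\begin{remark}\label{rem:obstacles}
The same planner can follow a given path among obstacles. Suppose a polygonal path of the swarm has segments $z^1,\dots,z^J$ and stays collision-free when each robot is displaced by up to $\delta\ge2\pi$. Every plan through its waypoints takes time at least $L=\sum_h\|z^h\|$. Divide the segments into at most $J+2\rho L/\delta$ pieces of value at most $\delta/2$. While a piece is executed, each robot stays within $\delta/2+\pi\le\delta$ of where that piece began. The resulting plan is collision-free and takes time at most $\rho L(1+52nm/\delta)+26nmJ$.
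\end{remark}

\section{Motion Planning}

We can now state the two main results.

\begin{theorem}[Arbitrary allocations]\label{thm:general}
There is a polynomial-time planner of ratio $6\sqrt n$. Further, fix $0<\beta<1/2$ and $0<\mu\le1$, and put $\gamma=\min\{\mu,1-2\beta\}$. On instances with $m\le n^\mu$ groups:
\begin{enumerate}
\item[(a)] ratio $n^\beta$ is achievable in time $\exp(O(n^\gamma\log n))$;
\item[(b)] achieving ratio $n^\beta$ is NP-hard;
\item[(c)] under Hypothesis H, no deterministic algorithm achieves ratio $n^\beta$ in time $\exp(O(n^{\gamma_0}))$ for any $\gamma_0<\gamma$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Binary allocation]\label{thm:binary}
Let $n=2^d-2$ and $1+1/n\le\rho\le\sqrt n$. The least size $M$ of a linear formulation of ratio $\rho$ for the binary allocation satisfies
\[
\frac12\log_2\frac{d}{\log_2(d\rho)}-O(1)\ \le\ \log_n M\ \le\ \frac12\log_2\frac{d}{\log_2\rho}+O(1),
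\]
with absolute implied constants. The upper bound is attained by an explicit program of the form~\eqref{eq:lp}, which gives a planner of ratio $\rho$ running in time polynomial in its size.
\end{theorem}

Section~\ref{sec:upper} proves the upper bounds. Sections~\ref{sec:hard} and~\ref{sec:lp} prove the lower bounds.

\subsection{Approximation Schemes}\label{sec:upper}

The first scheme is efficient when there are few groups. It uses the fact that each phase enters a primitive with degree at most one.

Let $Q\subset\T$ be finite, and suppose that $\conv Q$ contains the disc of radius $r$ about $0$. By convexity, $\max_{x\in Q}|A+Bx|\ge|A|+r|B|\ge r(|A|+|B|)$ for all $A,B\in\C$. Applying this to one variable at a time gives
\begin{equation}\label{eq:grid}
\max_{w\in Q^d}|P(w)|\ge r^d\|P\|_\infty
\end{equation}
for every polynomial $P$ of degree at most one in each of $d$ variables.

\begin{proposition}\label{prop:grid}
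Let $\rho>1$, and let $q\ge\max\{6,\,2\pi\sqrt{m/\ln\rho}\}$ be an integer. There is an explicit set of at most $dq^m$ rational primitives that satisfies~\eqref{eq:norming}.
\end{proposition}

\begin{proof}
Choose a set $Q$ of $q$ rational points of $\T$ with angular gaps at most $4\pi/q$. Then $r=\cos(2\pi/q)$ is admissible. Since $\cos x\ge\ee^{-x^2}$ for $0\le x\le\pi/3$, we have $r^m\ge1/\rho$. Let $V$ consist of all primitives whose $m$ phases lie in $Q$. Apply~\eqref{eq:grid} to $P_{c,i}$, and then choose $w_0\in Q$ with $\re(w_0P_{c,i}(w))\ge r|P_{c,i}(w)|$. This gives~\eqref{eq:norming}. \qed
\end{proof}

The second scheme works for any number of groups. It uses Barvinok's method of estimating a maximum by a high moment~\cite{barvinok}, with the moment computed exactly by a lattice quadrature rule.

\begin{proposition}\label{prop:moment}
For every integer $1\le k\le n$, a set of rational primitives that satisfies~\eqref{eq:norming} with $\rho=6\sqrt{n/k}$ can be constructed in time $(2\ee n/k)^{O(k)}$.
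\end{proposition}

\begin{proof}
Let $\mathcal A\subset\{0,\dots,k\}^d$ be the set of sums of $k$ addresses, with repetition allowed. Then $|\mathcal A|\le\binom{n+k-1}{k}\le(2\ee n/k)^k$. Let $p$ be the least prime above $d|\mathcal A|^2+k$. Each pair of distinct elements of $\mathcal A$ collides under the map $\alpha\mapsto\sum_l\alpha_lt^{l-1}\bmod p$ for fewer than $d$ values of $t\in\F_p$. By enumeration we can therefore find a $t$ for which this map is injective on $\mathcal A$. For $s\in\F_p$, define $w^{(s)}\in\T^d$ by $w^{(s)}_l=\exp(2\pi\ii\,st^{l-1}/p)$.

Let $P=P_{c,i}$ and write $P^k=\sum_{\alpha\in\mathcal A}b_\alpha w^\alpha$. The monomials $w^\alpha$ are orthonormal on the points $w^{(s)}$. Hence
\[
\|P\|_\infty^{2k}\le\Bigl(\sum_\alpha|b_\alpha|\Bigr)^2\le|\mathcal A|\sum_\alpha|b_\alpha|^2=|\mathcal A|\avg_s|P(w^{(s)})|^{2k}.
\]
It follows that some $s$ and some $w_0\in\{\pm1,\pm\ii\}$ satisfy
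\[
\re\bigl(w_0P(w^{(s)})\bigr)\ge\sqrt{k/(4\ee n)}\,\|P\|_\infty .
\]

Replace each coordinate of each $w^{(s)}$ by a rational point of $\T$ within distance $1/(8dn)$. The moduli of the coefficients of $P$ sum to at most $\sqrt n\|P\|_\infty$, so each value of $P$ changes by at most $\|P\|_\infty/(8\sqrt n)$. Since $(4\ee)^{-1/2}-1/8>1/6$, the resulting $4dp$ primitives satisfy~\eqref{eq:norming}. \qed
\end{proof}

Taking $k=1$ gives the polynomial-time planner of Theorem~\ref{thm:general}. For part (a) and large $n$, use Proposition~\ref{prop:moment} with $k=\lceil36n^{1-2\beta}\rceil$ if $\gamma=1-2\beta$, and Proposition~\ref{prop:grid} with $\rho=2$ if $\gamma=\mu$. Bounded $n$ is covered by Proposition~\ref{prop:grid}. For the binary allocation, Proposition~\ref{prop:grid} applies with $q=O(\sqrt{d/\log_2\rho})$. The size $dq^{d+1}$ gives the upper bound in Theorem~\ref{thm:binary}.

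\subsection{Hardness for Arbitrary Allocations}\label{sec:hard}

The closest earlier result concerns linear equations modulo $2$. H{\aa}stad and Venkatesh~\cite{hv} studied the largest advantage of an assignment over a random one, and obtained a square-root approximation threshold under randomized reductions. That problem resembles the computation of the dual norm~\eqref{eq:dual}.

For planning we need more. The reduction must write down a goal that is reached \emph{exactly} by a short plan, without knowing the satisfying assignment from which that plan is built. It must also control arbitrary complex phases, although the exponents are only $0$ and $1$. The next proposition meets both requirements. Its parity encoding of labels follows Arora, Babai, Stern and Sweedyk~\cite{abss}.

\begin{proposition}\label{prop:base}
Fix $\epsilon>0$. From a 3SAT formula with $N$ clauses, $N$ large, one can compute in polynomial time a list of signed monomials
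\[
\chi_x(w)=\pm w^{\alpha_x},\qquad \alpha_x\in\{0,1\}^{d_0},\quad x\in S,
\]
where $|S|$ is a perfect square and $d_0,|S|\le N^{1+o(1)}$, with the following properties.
\begin{enumerate}
\item[(i)] If the formula is satisfiable, there is a random $w\in\{\pm1\}^{d_0}$ with $\E\chi_x(w)=1/2$ for every $x\in S$.
\item[(ii)] Otherwise, $|\avg_{x\in S}\chi_x(w)|\le\epsilon$ for every $w\in\T^{d_0}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:mr} with $\epsilon/2$. By repeating all edges equally often, we may assume that there are at least $N$ of them.

For each left vertex $u$, introduce bits $y_{u,\sigma,t}$ with $\sigma\in\Sigma$ and $t\in\{1,2,3,4\}$. Write $Y_{u,\sigma}=\sum_ty_{u,\sigma,t}$ in $\F_2$. For each right vertex $v$, introduce bits $y_{v,\tau}$ with $\tau\in\Sigma'$. The \emph{equations of the edge} $e=(u,v)$ are, over $\F_2$,
\begin{equation}\label{eq:edge}
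1+\sum_\tau y_{v,\tau}=0,\qquad y_{v,\tau}+\sum_{\sigma:\,\psi_e(\sigma)=\tau}Y_{u,\sigma}=0\quad(\tau\in\Sigma').
\end{equation}
Let $I_e$ index the bits of $u$ and $v$. Each bit $y_l$ receives two phase variables $w_l$ and $w_l'$.

An element $x\in S$ consists of four choices: an edge $e=(u,v)$, a subset of its equations, an index $t_\sigma\in\{1,2,3,4\}$ for each $\sigma\in\Sigma$, and a vector $p\in\{0,1\}^{I_e}$. Add the left-hand sides of the chosen equations to $\sum_\sigma y_{u,\sigma,t_\sigma}$, and write the resulting affine form as $b+\sum_{l\in I_e}g_ly_l$. Define
\[
\chi_x=(-1)^b\prod_{l\in I_e}w_l^{\,p_l}\,(w'_l)^{\,p_l\oplus g_l},
\]
where $\oplus$ is addition modulo $2$. Every edge contributes the same bounded number of elements to $S$.

\smallskip\noindent\emph{Proof of (i).}
Take a labeling that satisfies all edges. Let $y_{v,\tau}=1$ exactly when $\tau$ is the label of $v$. For each $u$, choose $t(u)\in\{1,2,3,4\}$ uniformly, and let $y_{u,\sigma,t}=1$ exactly when $\sigma$ is the label of $u$ and $t=t(u)$. All equations~\eqref{eq:edge} hold. Put $w_l=w'_l=(-1)^{y_l}$. Then $\chi_x=(-1)^{b+g\cdot y}$. This is $-1$ exactly when $t(u)$ equals the index that $x$ chose for the label of $u$. That event has probability $1/4$, so $\E\chi_x=1/2$.

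\smallskip\noindent\emph{Proof of (ii).}
Fix arbitrary phases, and put
\[
A_l(0)=\tfrac14(1+w_l)(1+w_l'),\qquad A_l(1)=\tfrac14(1-w_l)(1-w'_l).
\]
Since $|1+\zeta|^2+|1-\zeta|^2=4$ on $\T$, the Cauchy--Schwarz inequality gives $|A_l(0)|+|A_l(1)|\le1$. So there are independent random bits $y_l$ with $\Pr(y_l=0)\ge|A_l(0)|$ and $\Pr(y_l=1)\ge|A_l(1)|$.

The average of $w_l^{p_l}(w_l')^{p_l\oplus g_l}$ over $p_l$ is $A_l(0)+(-1)^{g_l}A_l(1)$. Therefore
\[
\avg_p\chi_x=\sum_{y\in\{0,1\}^{I_e}}(-1)^{b+g\cdot y}\prod_{l\in I_e}A_l(y_l).
\]
Averaging over the subset of equations removes every $y$ that violates~\eqref{eq:edge}. For each remaining $y$, averaging over the indices $t_\sigma$ replaces the sign by
\[
\prod_{\sigma\in\Sigma}\ \frac14\sum_{t=1}^4(-1)^{y_{u,\sigma,t}}.
\]
Let $\Lambda_u(y)=\{\sigma:Y_{u,\sigma}=1\}$. The factors with $\sigma\in\Lambda_u(y)$ have modulus $1/2$, and the others have modulus at most $1$. Hence
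\begin{equation}\label{eq:sound}
\Bigl|\avg_{x\in S}\chi_x\Bigr|\le\E_y\avg_{e=(u,v)}\Bigl[\mathbf 1\{y\text{ satisfies the equations of }e\}\;2^{-|\Lambda_u(y)|}\Bigr].
\end{equation}

Now fix $y$. Give each $v$ a label $\tau$ with $y_{v,\tau}=1$, and each $u$ a uniformly random label from $\Lambda_u(y)$. Use an arbitrary label when there is no such choice. If $y$ satisfies the equations of $e=(u,v)$, then $\psi_e$ maps some element of $\Lambda_u(y)$ to the label of $v$. The edge is then satisfied with probability at least $1/|\Lambda_u(y)|\ge2^{-|\Lambda_u(y)|}$. So the inner average in~\eqref{eq:sound} is at most $\epsilon/2$.

Finally, repeat $O(\sqrt{|S|})$ monomials to make $|S|$ a square. This preserves (i) and, for large $N$, changes the average by at most $\epsilon/2$. \qed
\end{proof}

We enlarge the gap by multiplying monomials in separate sets of variables. Each product will become a robot, so we must use as few products as possible. We select them with the wide replacement walk from Ta-Shma's construction of small-bias sets~\cite{tashma}; see~\cite{jmrw} for its extension beyond signs. The construction is his. We include a proof, which is short here because the initial bias can be any small constant.

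\begin{proposition}\label{prop:walk}
For every $0<\eta<1/4$ there are $\epsilon>0$ and positive integers $s,B,C$ with $2^s\le B^\eta$ for which the following holds. Given a set $S$ of square size and $\ell\ge1$, one can construct a multiset $W\subset S^{s\ell}$ of size $C|S|B^\ell$, in time polynomial in that size, such that
\[
\Bigl|\avg_{(x_1,\dots,x_{s\ell})\in W}\ \prod_{t=1}^{s\ell}f_t(x_t)\Bigr|\le B^{-(1/2-\eta)\ell}
\]
for all functions $f_1,\dots,f_{s\ell}:S\to\T$ with $|\avg f_t|\le\epsilon$.
\end{proposition}

\begin{proof}
Fix an integer $s>1/\eta$. Let $0<\lambda\le1/2$ be a small constant, put $\epsilon=\lambda^s$, and let $r$ be the least integer with $(5\sqrt2/8)^r\le\epsilon$. Composing $r$ of the permutations in Proposition~\ref{prop:gg} gives permutations $\phi_g$ of $S$, indexed by $g\in\Gamma=\F_2^{3r}$. Their averaging operator $X$ satisfies $\|X-X_0\|\le\epsilon$, where $X_0$ is the projection onto constants. All operator norms in this proof are $L^2$ norms. If $F_t$ denotes multiplication by $f_t$, then
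\begin{equation}\label{eq:xfx}
\|XF_tX\|\le\|X_0F_tX_0\|+2\epsilon\le3\epsilon .
\end{equation}

By Hoeffding's inequality and a union bound, there is a multiset $\mathcal D\subset\Gamma^s$ of size $\lceil8rs/\lambda^2\rceil$ on which every nontrivial character has average of modulus at most $\lambda$. It does not depend on $S$ or $\ell$.

A walk starts at any $(x_0,h_0)\in S\times\Gamma^s$. At step $t$ it chooses $\xi_t\in\mathcal D$ and sets
\[
h_t=h_{t-1}+\xi_t,\qquad x_t=\phi_{h_t[t]}(x_{t-1}),
\]
where $h[t]$ is the coordinate of $h$ with index $t$ modulo $s$. Let $W$ list $(x_1,\dots,x_{s\ell})$ over all walks. It has the stated size, with $C=|\Gamma|^s$ and $B=|\mathcal D|^s$.

Define two operators on $L^2(S\times\Gamma^s)$ by
\[
(H\varphi)(x,h)=\avg_{\xi\in\mathcal D}\varphi(x,h+\xi),\qquad
(U_t\varphi)(x,h)=f_t\bigl(\phi_{h[t]}(x)\bigr)\,\varphi\bigl(\phi_{h[t]}(x),h\bigr).
\]
The average to be bounded is the mean of $HU_1HU_2\cdots HU_{s\ell}\mathbf 1$. Each $U_t$ is unitary. Also $H=J+E$, where $J$ averages over $h$ and $\|E\|\le\lambda$.

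Expand a block $HU_1\cdots HU_s$ using $H=J+E$. Collect the terms according to the positions $i\le j$ of the first and last factor $J$. Together with the term that has no $J$, this gives at most $s^2$ terms. A term with no $J$, or with $j\le i+1$, has at least $s-2$ factors $E$. Its norm is at most $\lambda^{s-2}$.

A term with $j\ge i+2$ contains the factor
\[
JU_iHU_{i+1}\cdots HU_{j-1}J=XF_i\,XF_{i+1}\cdots XF_{j-1}\,J .
\]
To verify this identity, note that the first $J$ makes $h_i$ uniform. Given the increments, $h_i[i],\dots,h_{j-1}[j-1]$ are translates of distinct coordinates of $h_i$. They are therefore independent and uniform, and the last $J$ removes any further dependence on $h$. By~\eqref{eq:xfx}, such a term has norm at most $3\lambda^s\le\lambda^{s-2}$.

The same argument applies to each of the $\ell$ blocks, so each has norm at most $s^2\lambda^{s-2}$. As $\lambda\to0$ with $s$ fixed, $B=\lambda^{-2s+o(1)}$, and so $s^2\lambda^{s-2}=B^{-1/2+1/s+o(1)}$. A small enough $\lambda$ gives both the required bound and $2^s\le B^\eta$. \qed
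\end{proof}

\begin{proof}[of Theorem~\ref{thm:general}(b) and (c)]
Fix a rational $\gamma_1$ with $0<\gamma_1<\gamma$. Since $\gamma_1<1-2\beta$, we can choose $0<\eta<1/4$ with
\begin{equation}\label{eq:eta}
(1-\gamma_1)(1/2-2\eta)>\beta .
\end{equation}
Take $\epsilon,s,B,C$ from Proposition~\ref{prop:walk}, and apply Proposition~\ref{prop:base} to a formula with $N$ clauses. Let $\ell$ be least such that $n_0=C|S|B^\ell\ge N^{1/\gamma_1}$, and put $k=s\ell$. Then
\[
n_0=\Theta(N^{1/\gamma_1}),\qquad B^\ell\ge n_0^{1-\gamma_1-o(1)},\qquad k=O(\log N).
\]

\noindent\emph{The instance.}
Give each tuple $(x_1,\dots,x_k)\in W$ the address $(1,\alpha_{x_1},\dots,\alpha_{x_k})$. Its \emph{sign} is the product of the signs of the monomials $\chi_{x_t}$.

Suppose for a moment that the formula is satisfiable. Set the first phase to $1$, and draw the $k$ blocks of phases independently as in Proposition~\ref{prop:base}(i). For every tuple, with address $a$, we then have
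\begin{equation}\label{eq:moment}
\E\,w^a=2^{-k}\cdot(\text{sign of the tuple}).
\end{equation}
So if two tuples have the same address and opposite signs, the formula is unsatisfiable and we stop.

Otherwise each address has a well-defined sign. Let $n_1$ be the number of distinct addresses. Extend each of them by every binary suffix of length $\lfloor\log_2(n_0/n_1)\rfloor$, and create one robot for each extended address. Let $z_j\in\{\pm1\}$ be the sign that robot $j$ inherits. There are $n\in(n_0/2,n_0]$ robots, and for large $N$ the number of groups is
\[
m\le kd_0+O(\log n_0)\le n^{\gamma_1+o(1)}\le n^\mu .
\]

\noindent\emph{Satisfiable formulas.}
Set the suffix phases to $1$. All robots belong to $G_1$, so~\eqref{eq:moment} says that $\E\,v(1,1,w)=2^{-k}z$. Hence $\|z\|\le2^k\le B^{\eta\ell}$.

\smallskip\noindent\emph{Unsatisfiable formulas.}
For a robot with zero suffix, let $c_j$ be $z_j$ times the fraction of tuples in $W$ that produce its address. Put $c_j=0$ for the other robots. Then $\langle c,z\rangle=1$. Writing $w^{(1)},\dots,w^{(k)}$ for the blocks of phases, we have
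\[
P_c(w)=w_1\avg_{(x_1,\dots,x_k)\in W}\ \prod_{t=1}^k\chi_{x_t}(w^{(t)}).
\]
By Proposition~\ref{prop:base}(ii), Proposition~\ref{prop:walk} applies to the functions $f_t(x)=\chi_x(w^{(t)})$. It gives $\|P_c\|_\infty\le B^{-(1/2-\eta)\ell}$. By~\eqref{eq:dual}, $\|z\|\ge B^{(1/2-\eta)\ell}$.

\smallskip\noindent\emph{Deciding the formula.}
Run an algorithm of ratio $n^\beta$ on the goal $Dz$, where $D\ge\max\{26nm,\Delta(n,m)\}$ is a polynomially bounded integer. By Proposition~\ref{prop:norm}, its output satisfies
\[
\widehat T\le3n^\beta DB^{\eta\ell}\ \text{ in the satisfiable case},\qquad
\widehat T\ge DB^{(1/2-\eta)\ell}\ \text{ otherwise}.
\]
By~\eqref{eq:eta}, the second bound exceeds the first by a positive power of $n$. So $\widehat T$ decides the formula. The reduction is deterministic and takes polynomial time, which proves (b).

For (c), choose $\gamma_1>\gamma_0$. A running time of $\exp(O(n^{\gamma_0}))$ would then solve 3SAT in time $\exp(O(N^{\gamma_0/\gamma_1}))$, contrary to Hypothesis H. \qed
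\end{proof}

\begin{remark}\label{rem:rigid}
Give robot $j$ the initial heading $0$ if $z_j=1$, and $\pi$ if $z_j=-1$. The goal $Dz$ is then a translation of the whole swarm by $D$ along the real axis. If the robots start far enough apart, the short plan of the satisfiable case has no collisions. Forbidding collisions cannot shorten a plan in the other case. Parts (b) and (c) therefore hold for rigid translations, whether or not collisions are forbidden.
\end{remark}

\subsection{Linear Formulations for the Binary Allocation}\label{sec:lp}

It remains to prove the lower bound in Theorem~\ref{thm:binary}. Counting primitives would not suffice, because auxiliary variables can describe a polytope with far more vertices than constraints. We use Yannakakis's representation of valid inequalities by slacks~\cite{yannakakis}, and we truncate the slacks as Chan, Lee, Raghavendra and Steurer do~\cite{clrs}. We then test the formulation on a random polynomial. Some slack must correlate with this polynomial, and it can do so only by concentrating on a very small set of phases.

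\begin{proof}[of the lower bound in Theorem~\ref{thm:binary}]
Take a formulation of size $M$ and put $M'=M+2$. We may assume that $d$ is large and that $M'\le d^d$, since otherwise the bound is immediate.

\smallskip\noindent\emph{Slack functions.}
The value of the program is positively homogeneous in $z$. Scaling $z$ and using Proposition~\ref{prop:norm} gives $\|z\|\le\val(z)\le\rho\|z\|$. Let $\mathcal Q$ be the polyhedron of pairs $(z,y)$ such that $y$ is feasible for the goal $z$ and has objective value at most $\rho$. It is defined by equations and $M+1$ inequalities. Every primitive lifts to a point of $\mathcal Q$, and every point of $\mathcal Q$ has $\|z\|\le\rho$.

Put $d'=d-2$. Let $\mathcal X\subset\T^{d'}$ be the set of points whose coordinates are $(d+1)$-th roots of unity. For each $x\in\mathcal X$, fix a lift of the primitive $v(1,1,(1,1,x))$. The slacks of the inequalities at these lifts are nonnegative functions on $\mathcal X$. Discard those that vanish identically, scale the others to have average $1$, and add the constant function $1$. Call the resulting functions $g_i$. There are at most $M'$ of them. By Markov's inequality, the set
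\[
\Omega=\Bigl\{x\in\mathcal X:\sum_ig_i(x)\le2M'\Bigr\}
\]
contains at least half of $\mathcal X$.

\smallskip\noindent\emph{A random valid inequality.}
Let
\[
P(x)=2^{-d'/2}\sum_{b\in\{0,1\}^{d'}}\xi_bx^b,\qquad Z(x)=\re P(x),
\]
where the real and imaginary parts of the $\xi_b$ are independent standard Gaussians. Each $Z(x)$ is a standard Gaussian, and
\[
\kappa(x,x'):=\E\,Z(x)Z(x')=\re\prod_{l=1}^{d'}\frac{1+x_l\overline{x'_l}}2 .
\]
We have $\Pr(|P(x)|>d)=\ee^{-d^2/2}$ for each $x$. Also, \eqref{eq:grid} with $r=\cos(\pi/(d+1))$ gives $\|P\|_\infty\le2\max_{\mathcal X}|P|$ for large $d$. So the event $\mathcal G=\{\|P\|_\infty\le2d\}$ has probability $1-o(1)$.

Every address $(1,0,b)$ occurs in the binary allocation. Let $c$ equal $2^{-d'/2}\xi_b$ at that address and $0$ at all others. Put $R=2d\rho$. On $\mathcal G$, \eqref{eq:dual} shows that $R-\re\langle c,z\rangle\ge0$ throughout $\mathcal Q$. By Farkas' lemma, there are then $\lambda_i\ge0$ with
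\begin{equation}\label{eq:farkas}
R-Z(x)=\sum_i\lambda_ig_i(x)\qquad(x\in\mathcal X).
\end{equation}
Averaging over $x$ gives $\sum_i\lambda_i\le2R$.

Put $h_i=\mathbf 1_\Omega g_i$ and $Y_i=\avg_xh_i(x)Z(x)$. Multiply~\eqref{eq:farkas} by $\mathbf 1_\Omega Z$ and average. Since the constant function is one of the $g_i$, we obtain on $\mathcal G$
\[
\avg_x\mathbf 1_\Omega(x)Z(x)^2\le3R\max_i|Y_i| .
\]
The set $\Omega$ does not depend on $P$, so the left side has expectation at least $1/2$. By Cauchy--Schwarz, the complement of $\mathcal G$ contributes at most $\sqrt{3\Pr(\mathcal G^c)}=o(1)$ to this expectation. Therefore
\begin{equation}\label{eq:maxY}
\E\max_i|Y_i|\ge\frac1{12R}.
\end{equation}

\noindent\emph{Bounding the correlations.}
Let $1\le k\le d$ be an integer. The average of $|(1+\zeta)/2|^{2k}$ over the $(d+1)$-th roots of unity $\zeta$ is $\binom{2k}k4^{-k}\le k^{-1/2}$. Hence $\avg_{x'}|\kappa(x,x')|^{2k}\le k^{-d'/2}$ for every $x$. Since $\avg h_i\le1$ and $0\le h_i\le2M'$, H\"older's inequality gives
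\begin{align*}
\E Y_i^2&=\avg_{x,x'}h_i(x)h_i(x')\kappa(x,x')\\
&\le\Bigl(\avg_{x,x'}h_i(x)h_i(x')|\kappa(x,x')|^{2k}\Bigr)^{1/(2k)}
\le\bigl(2M'k^{-d'/2}\bigr)^{1/(2k)}=:\sigma^2 .
\end{align*}
The $Y_i$ are centered Gaussians, so $\E\max_i|Y_i|\le\sigma\sqrt{2\ln(2M')}\le\sigma d$. Together with~\eqref{eq:maxY}, this gives $\sigma\ge1/(24d^2\rho)\ge(d\rho)^{-3}$. Equivalently,
\[
2M'\ge k^{d'/2}(d\rho)^{-12k}.
\]

Choose $k=\lceil d/\log_2(d\rho)\rceil$. Since $2\le d\rho\le2^d$, we have $k\le d$ and $(d\rho)^{k}\le2^{2d}$. Thus
\[
2(M+2)\ge\frac{2^{-24d}}{d}\Bigl(\frac d{\log_2(d\rho)}\Bigr)^{d/2}.
\]
Taking logarithms to the base $n=2^d-2$ completes the proof. \qed
\end{proof}

\section{Instantiations of the Trade-off}

Li et al.~\cite{li24} compare two extreme strategies and several intermediate ones. Table~\ref{tab:cases} lists the corresponding regimes of our theorems.

\begin{table}[h]
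\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Allocation}&\textbf{Ratio}&\textbf{Cost}&\textbf{Exponent optimal}\\
\hline
Arbitrary&$6\sqrt n$&polynomial time&in the ratio, if $\mathrm P\ne\mathrm{NP}$\\
$m\le n^\mu$&$n^\beta$&time $\exp(n^{\min\{\mu,1-2\beta\}+o(1)})$&under Hypothesis H\\
Binary&$n^\beta$&size $n^{\frac12\log_2(1/\beta)+O(1)}$&among linear formulations\\
Binary&$1+\epsilon$&size $n^{(\frac12+o(1))\log_2\log_2n}$&among linear formulations\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Planning cost in the free plane for fixed $0<\beta<1/2$, $0<\mu\le1$ and $\epsilon>0$. Each guarantee includes the additive turning time $26nm$.}
\label{tab:cases}
\end{table}

\subsubsection{Extreme Case 1: Fast planning.}
For arbitrary allocations, one linear program of polynomial size is within a factor $6\sqrt n$ of optimal. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time method improves the exponent $1/2$, whatever subgroups or Lie bracket primitives it uses.

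\subsubsection{Extreme Case 2: Fast execution.}
Suppose some robot must travel at least $26nm/\epsilon$ turning radii. A planner of ratio $1+\epsilon$ from Proposition~\ref{prop:grid} then returns a plan of duration at most $(1+2\epsilon)T(z)$. For fixed $\epsilon$ and any allocation with $m=O(\log n)$, it runs in time $n^{O(\log\log n)}$.

\subsubsection{Intermediate cases.}
With up to $n$ groups, ratio $n^{1/4}$ costs planning time $\exp(n^{1/2+o(1)})$, and Hypothesis H rules out a smaller exponent. The binary allocation reaches the same ratio in polynomial time. Each ratio refers to the optimum for its own allocation. Keeping the number of groups small, which simplifies fabrication, therefore also makes that optimum much easier to approach.

\section{Conclusion}

We have determined the exponent of the trade-off between planning time and execution time for group-control in the free plane, up to a polynomial additive turning cost. For arbitrary allocations, the polynomial-time threshold has exponent $1/2$ if $\mathrm P\ne\mathrm{NP}$, and the curve below it is tight under Hypothesis H. For the binary allocation, near-optimal plans come from a linear program of size $n^{(1/2+o(1))\log_2\log_2n}$, and no linear formulation has a smaller leading exponent.

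Three questions remain. Theorem~\ref{thm:binary} does not exclude faster algorithms of other kinds for the binary allocation. The additive term makes our guarantees weak for short motions. Among obstacles, we show how to follow a given path with sufficient clearance, but not how to choose the best one.

\end{document}
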